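# The Number of Time-Sharing States Needed for Restricted Multi-Way Relay Channels with Deterministic Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values, or *states*, the time-sharing variable must take in the capacity region of the restricted, separated $L$-user multi-way relay channel (MWRC) with a deterministic uplink. We show that (i) $2L-2$ states always suffice and some uplinks need all of them, so the published formula, which allows $L+1$ states, fails for some channel whenever $L\ge4$; (ii) giving up $g$ of these states, $1\le g\le L-2$, shrinks the region by a factor of at most $1+g/(L(L-1))$, where the excess over one is best possible for $g=1$ and within a factor of four of best possible otherwise; (iii) when the downlink imposes no constraint, the worst-case number of states for weighted sum rates is $L-1$; and (iv) when only $d\ge2$ users decode, the worst-case number for the whole region is $d(L-d+2)-2$.

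## I. Introduction

Time sharing already appears in Shannon's capacity region for the restricted two-way channel [1]. There, and for the multiple-access channel, the capacity region is the convex hull of the regions given by single product input distributions. With $L$ rates, Carathéodory's theorem therefore limits the time-sharing variable $Q$ to $L+1$ states [2, Sec. 15.3].

In the multi-way relay channel (MWRC) [3], each of $L$ users must learn all the other messages through one relay. Its capacity region is known for finite-field channels [4]. Ong and Johnson treated arbitrary deterministic uplinks with restricted encoders, first for two users [5] and then for $L$ users [6]. Their formula has $2^L-2$ uplink constraints. It also requires $|\mathcal Q|\le L+1$, on the grounds that the region is $L$-dimensional [6, Remark 3].

That argument needs the region to be a convex hull of single-state regions. Here the users decode across the states, as in coded time sharing [7], and this can achieve more than the convex hull. The standard argument then gives one state per constraint, that is, $2^L-2$ states. The more general inner bounds in [3, Thm. 1] and [8, Thm. 1] are stated without a bound on $|\mathcal Q|$. So how many states does the MWRC need?

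The closest result that we know concerns half-duplex networks with one source, one destination and $n$ relays. Cardone, Tuninetti and Knopp [9] proved that, for independent inputs and noises, the fixed-schedule cut-set bound is maximized by a schedule with at most $n+1$ states. This settled a conjecture of Brahma, Özgür and Fragouli [10]. Their proof uses submodularity to reduce all cuts to one chain. With several destinations, two cuts can no longer always be combined, and one chain is not enough.

In this paper, we find the exact worst-case number of states for the channels of [6]. It is $2L-2$. The coding scheme and the cut-set argument of [6] are unaffected, but the capacity formula must be corrected for every $L\ge4$. We also bound the rate lost by using fewer states, and we find the exact numbers for weighted sum rates on the uplink and for any set of at least two decoding users. When about half of the users decode, about $L^2/4$ states can be necessary.

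## II. Main Results

### A. Notation

Let $V=[1:L]=\{1,\dots,L\}$, where $L\ge2$. For $A\subseteq V$, we write $A^c=V\setminus A$, $X_{(A)}=(X_j:j\in A)$ and $R(A)=\sum_{j\in A}R_j$. A region *contains the common rate* $t$ if it contains $(t,\dots,t)$. Alphabets are finite and logarithms are to base two.

### B. Channel Model

We use the model of [6]. The relay receives $Y_0=f(X_1,\dots,X_L)$, where $X_j$ is the input of user $j$ and $f$ is a fixed function. It transmits causally over a memoryless downlink $p(y_1,\dots,y_L|x_0)$, and user $i$ receives only $Y_i$. The encoders are *restricted*, meaning that a user's codeword is a function of its message alone. The messages are independent and uniform, every user decodes all the others, and the average error probability must vanish.

Let $\mathcal U_k$ be the set of $R\in\mathbb R_+^L$ such that

$$R(A^c)\le H(Y_0|X_{(A)},Q)\quad\text{for all non-empty }A\subsetneq V, \tag{1}$$

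for some $p(q)\prod_jp(x_j|q)$ with $|\mathcal Q|\le k$. Let $\mathcal U=\bigcup_k\mathcal U_k$. Let $\mathcal B$ be the set of $R\in\mathbb R_+^L$ such that

$$R(V\setminus\{i\})\le I(X_0;Y_i)\quad\text{for all }i\in V, \tag{2}$$

for some $p(x_0)$. The sets $\mathcal U_k$ and $\mathcal B$ are compact, and they are closed under decreasing any rate.

We take two facts from [6]. Neither proof uses a cardinality bound.

- If $R$ is achievable, then for every $\epsilon>0$ there are distributions, with $\mathcal Q$ finite, for which (1) and (2) hold with $\epsilon$ added to the right sides [6, Sec. III].
- If (1) and (2) hold strictly for some finite $\mathcal Q$, then $R$ is achievable [6, Sec. IV]. An inequality with zero left side can be ignored, since the users in it have no wrong messages.

Hence the capacity region $\mathcal C$ is the closure of $\mathcal U\cap\mathcal B$. The formula in [6, Thm. 3] is $\mathcal C=\mathcal U_{L+1}\cap\mathcal B$.

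### C. Main Results

**Theorem 1.**

(a) For every deterministic uplink, $\mathcal U=\mathcal U_{2L-2}$. Hence $\mathcal C=\mathcal U_{2L-2}\cap\mathcal B$.

(b) For every $L\ge2$ and every positive integer $N$, there is a deterministic uplink for which $\mathcal U$ contains the common rate $N\big(1+\frac1{L(L-1)}\big)$, while $\mathcal U_{2L-3}$ contains no common rate above $N+1$.

A noiseless downlink with a large enough alphabet has $\mathcal B\supseteq\mathcal U$. Also, $L+1\ge2L-2$ exactly when $L\le3$. We obtain:

**Corollary 1.** The formula $\mathcal C=\mathcal U_{L+1}\cap\mathcal B$ holds for all $L$-user channels in this model if and only if $L\le3$.

To measure the cost of having too few states, let $\Gamma(L,k)$ be the infimum of all $\gamma\ge0$ such that $\mathcal U\subseteq(1+\gamma)\,\mathcal U_k$ for every $L$-user deterministic uplink. For every downlink, we then have $\mathcal C\subseteq(1+\Gamma(L,k))(\mathcal U_k\cap\mathcal B)$.

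**Theorem 2.** Let $1\le g\le L-2$ and $k=2L-2-g$. Then

$$\frac{g}{L(L-1)}\left(1+\sqrt{\frac g{L-1}}\right)^{-2}\le\Gamma(L,k)\le\frac g{L(L-1)}. \tag{3}$$

For $g=1$, the upper bound holds with equality.

The ratio of the two bounds is less than four, and it tends to one as $g/L\to0$.

**Theorem 3.**

(a) For every deterministic uplink and every $\omega\in\mathbb R_+^L$, the maximum of $\sum_j\omega_jR_j$ over $\mathcal U$ is attained in $\mathcal U_{L-1}$.

(b) For every $L\ge3$ and every positive integer $N$, there is a deterministic uplink for which $\mathcal U$ contains a tuple of sum rate $NL/(L-1)$, while all sum rates in $\mathcal U_{L-2}$ are at most $N+2$.

*Remark 1.* Taking a convex hull does not raise the largest sum rate. So part (b) shows that, for $L\ge3$, the region $\mathcal U$ need not be the convex hull of $\mathcal U_1$, or even of $\mathcal U_{L-2}$. This is why counting dimensions does not bound $|\mathcal Q|$.

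Suppose now that only the users in a set $D$ of size $d$ have to decode. Define $\mathcal U^D_k$ and $\mathcal U^D$ by keeping in (1) only the sets $A$ that meet $D$.

**Theorem 4.** Let $2\le d\le L$ and $K=d(L-d+2)-2$.

(a) For every deterministic uplink, $\mathcal U^D=\mathcal U^D_K$.

(b) There is a deterministic uplink for which some common rate lies in $\mathcal U^D$ but not in $\mathcal U^D_{K-1}$.

*Remark 2.* The converse in [6] treats one cut at a time, and the error analysis treats one decoder at a time. Keeping only the relevant cuts and decoders shows that the capacity region in this setting consists of the tuples in $\mathcal U^D_K$ that satisfy (2) for all $i\in D$, for some $p(x_0)$.

Section III proves that the stated numbers of states suffice, together with the upper bound in (3). Section IV proves the lower bounds.

### D. A Special Case

For four users, the formula of [6] allows five states, which is the case $g=1$ of Theorem 2.

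**Corollary 2.** For $L=4$, we have $\mathcal C\subseteq\frac{13}{12}(\mathcal U_5\cap\mathcal B)$. No smaller constant works for all channels.

Here is a concrete counterexample to that formula. User $j$ sends two 24-bit strings $P_j,P'_j$ and a header naming one of the six ordered pairs $(u,v)$ with $|u-v|=1$. If all four headers equal $(u,v)$, the relay receives $(P_1,\dots,P_4)$ with $P_v$ replaced by $P_v\oplus P'_u$. Otherwise it receives a blank symbol. The downlink broadcasts 78 bits without noise.

Section IV-B shows that the common rate 26 lies in the capacity region. With five states, (1) allows a common rate of at most 25.

## III. Cardinality Upper Bounds

We choose the state probabilities at a vertex of a linear program, and then bound the rank of the tight constraints. The method of combining tight sets is the uncrossing technique of combinatorial optimization [11], [12]. In Sections III-A and III-B we allow any $1\le d\le L$.

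We use a standard fact. A linear function that is bounded below on a non-empty polyhedron in the non-negative orthant is minimized at a vertex. At a vertex, the number of non-zero coordinates equals the rank of the active constraints restricted to those coordinates.

### A. The Rank of the Tight Constraints

Fix finitely many product input distributions, indexed by $q$. For every $A\subseteq V$, let

$$h_q(A)=H(Y_0|X_{(A)},Q=q)=H(Y_0,X_{(A)}|Q=q)-\sum_{j\in A}H(X_j|Q=q).$$

The function $h_q$ is non-negative and non-increasing, and $h_q(V)=0$. The second expression shows that it is submodular.

For a rate tuple $R$ and weights $\lambda_q\ge0$, which need not sum to one, define the slack

$$\sigma(A)=\sum_q\lambda_qh_q(A)-R(A^c).$$

This is also submodular. Call $\lambda$ *feasible* if $\sigma(A)\ge0$ for all $A$ that meet $D$. Since $h_q\ge0$, a feasible $\lambda$ with at most $k$ non-zero entries and sum at most $T$ shows that $R/T\in\mathcal U_k^D$.

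Call two sets $A,B$ *linked* if $A\cap B\cap D\ne\emptyset$. Call a family $\mathcal F$ of sets meeting $D$ *closed* if it contains $V$ and contains the union and intersection of any two linked members. Let $\mathcal M(\mathcal F)$ be the vector space of functions $\phi:\mathcal F\to\mathbb R$ such that

$$\phi(A)+\phi(B)=\phi(A\cap B)+\phi(A\cup B)\quad\text{for all linked }A,B\in\mathcal F. \tag{4}$$

Part (a) of the next lemma is a form of the usual bound by laminar families [12].

**Lemma 1.** Let $\mathcal F$ be closed.

(a) If $D=V$ and $\mathcal F$ contains $\nu$ singletons, then $\dim\mathcal M(\mathcal F)\le|V|-1+\nu$.

(b) In general, $\dim\mathcal M(\mathcal F)\le d(|V|-d+2)-1$.

*Proof.* (a) We use induction on $|V|$. If $|V|=1$, both sides equal one. Otherwise, let $B$ be minimal among the members with at least two elements. Let $\nu_B$ be the number of singleton members inside $B$.

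Let $\mathcal F'$ consist of the members that contain $B$ or are disjoint from it. After $B$ is merged into one point, $\mathcal F'$ is a closed family on $|V|-|B|+1$ points with $\nu-\nu_B+1$ singletons.

For $A\in\mathcal F\setminus\mathcal F'$, the set $A\cap B$ is a member properly contained in $B$, so it is a singleton. By (4),

$$\phi(A)=\phi(A\cap B)+\phi(A\cup B)-\phi(B).$$

Thus $\phi$ is determined by its restriction to $\mathcal F'$ and by $\nu_B$ further values. Therefore

$$\dim\mathcal M(\mathcal F)\le(|V|-|B|)+(\nu-\nu_B+1)+\nu_B\le|V|-1+\nu.$$

(b) We use induction on $|V\setminus D|$. If $V=D$, part (a) gives the bound $2d-1$. Otherwise, fix $j\notin D$. The family $\mathcal F'=\{A\setminus\{j\}:A\in\mathcal F\}$ is closed on $V\setminus\{j\}$.

Call $A$ *doubled* if $j\notin A$ and both $A$ and $A\cup\{j\}$ are in $\mathcal F$. For such a set, let $\Delta(A)=\phi(A\cup\{j\})-\phi(A)$.

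If $A$ and $B$ are doubled and linked, then $A\cap B$ is doubled. Applying (4) to $A$ and $(A\cap B)\cup\{j\}$ gives $\Delta(A)=\Delta(A\cap B)$. By symmetry, $\Delta(A)=\Delta(B)$. So, for each $i\in D$, the function $\Delta$ is constant on the doubled sets containing $i$.

Every doubled set meets $D$, so requiring $\Delta\equiv0$ imposes at most $d$ linear conditions on $\phi$. If $\Delta\equiv0$, then $\phi(A)$ depends only on $A\setminus\{j\}$, and $\phi$ comes from a function in $\mathcal M(\mathcal F')$. Hence $\dim\mathcal M(\mathcal F)\le d+\dim\mathcal M(\mathcal F')$, which completes the induction. ∎

For a feasible $\lambda$, call $A$ *tight* if it meets $D$ and $\sigma(A)=0$. Let $\mathbf 1_{A^c}\in\mathbb R^L$ denote the indicator vector of $A^c$.

**Lemma 2.** Let $\lambda$ be feasible. The vectors

$$\big((h_q(A))_{q:\lambda_q>0},\,-\mathbf 1_{A^c}\big),\qquad A\text{ tight}, \tag{5}$$

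have rank at most $d(L-d+2)-2$. If $D=V$ and exactly $\nu$ singletons are tight, their rank is at most $L-2+\nu$.

*Proof.* The set $V$ is tight. For linked tight sets $A$ and $B$,

$$0=\sigma(A)+\sigma(B)\ge\sigma(A\cap B)+\sigma(A\cup B)\ge0.$$

So the tight sets form a closed family $\mathcal F$. Moreover, the submodular inequality for $A,B$ must be an equality for every $h_q$ with $\lambda_q>0$.

Each coordinate of (5), as a function of $A$, therefore lies in $\mathcal M(\mathcal F)$ and vanishes at $V$. Since $\mathcal M(\mathcal F)$ contains the constants, the functions vanishing at $V$ form a subspace of codimension one. Lemma 1 now gives both bounds. ∎

### B. The Whole Region

Let $R\in\mathcal U^D$, and fix states that witness this. Then $\lambda_q=p(q)$ is feasible and has sum one. Minimize $\sum_q\lambda_q$ over all feasible $\lambda$, and take an optimal vertex. Its sum is at most one. By Lemma 2, it has at most $d(L-d+2)-2$ non-zero entries.

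Theorem 4(a) follows, and Theorem 1(a) is the case $d=L$. ∎

### C. Using Fewer States

From here to the end of the section, $D=V$. Let $R\in\mathcal U$, with witnessing states of probabilities $p(q)$, and let $k=2L-2-g\ge L$.

*Case 1: $R_i=0$ for some $i$.* Then

$$R(V)=R(V\setminus\{i\})\le\sum_qp(q)h_q(\{i\})\le\sum_qp(q)h_q(\emptyset). \tag{6}$$

So (1) holds for $A=\emptyset$ as well. These are the constraints of a system with one extra user, who has a constant input and zero rate and is the only decoder. Section III-B, with $L+1$ users and $d=1$, gives $R\in\mathcal U_L\subseteq\mathcal U_k$.

*Case 2: all $R_i>0$.* We add one constraint, which forces many singletons to have positive slack. Fix $\gamma>g/(L(L-1))$, and consider the feasible $\lambda$ that also satisfy

$$\sum_{i=1}^L\frac{\sigma(\{i\})}{R_i}\ge\gamma L(L-1). \tag{7}$$

The choice $\lambda_q=(1+\gamma)p(q)$ qualifies. Indeed, it gives $\sigma(\{i\})\ge\gamma R(V\setminus\{i\})$, and

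$$\sum_i\frac{R(V\setminus\{i\})}{R_i}=\sum_{i<j}\left(\frac{R_i}{R_j}+\frac{R_j}{R_i}\right)\ge L(L-1).$$

Take a vertex of this polyhedron that minimizes $\sum_q\lambda_q$. Its sum is at most $1+\gamma$. If $\nu$ singletons are tight there, then Lemma 2 and the one extra constraint allow at most $L-1+\nu$ non-zero entries.

We claim that $\nu\le L-g-1$. Otherwise $\nu\ge L-g\ge2$, so two singletons $\{u\}$ and $\{v\}$ are tight. Submodularity gives

$$\sigma(\emptyset)\le\sigma(\{u\})+\sigma(\{v\})-\sigma(\{u,v\})\le0.$$

Since each $h_q$ is non-increasing, it follows that $\sigma(\{i\})\le\sigma(\emptyset)+R_i\le R_i$ for every $i$. The left side of (7) is then at most $L-\nu\le g$. This contradicts the choice of $\gamma$.

The vertex thus has at most $2L-2-g$ non-zero entries, and $R/(1+\gamma)\in\mathcal U_k$. Letting $\gamma$ decrease to $g/(L(L-1))$ gives the upper bound in (3). ∎

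### D. Weighted Sum Rates

The set $\mathcal U$ is compact by Theorem 1(a). Fix states that attain the maximum of $\omega\cdot R$. Maximize $\omega\cdot R$ over the polytope of pairs $(\lambda,R)\ge0$ for which $\lambda$ is feasible and sums to one. Take an optimal vertex, and let $k$ be the number of non-zero $\lambda_q$.

If all $R_j>0$, then Lemma 2 and the constraint $\sum_q\lambda_q=1$ give $k+L\le(2L-2)+1$. So $k\le L-1$.

Suppose instead that some $R_i=0$, and put $F_q(U)=h_q(U^c)$. As in (6), we have $R(U)\le\sum_q\lambda_qF_q(U)$ for all $U\subseteq V$. Order the users so that $\omega_1\ge\dots\ge\omega_L$, and set $\omega_{L+1}=0$. Define

$$R^q_j=F_q([1:j])-F_q([1:j-1]).$$

The function $F_q$ is non-decreasing and submodular, with $F_q(\emptyset)=0$. For any such function, this greedy vector satisfies $R^q\ge0$ and $R^q(U)\le F_q(U)$ for all $U$ [13]. Thus $R^q\in\mathcal U_1$. Finally,

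$$\omega\cdot R=\sum_j(\omega_j-\omega_{j+1})R([1:j])\le\sum_q\lambda_q\sum_j(\omega_j-\omega_{j+1})F_q([1:j])=\sum_q\lambda_q\,\omega\cdot R^q.$$

So some $R^q$ is optimal, and Theorem 3(a) holds in this case too. ∎

## IV. Cardinality Lower Bounds

All of our examples switch between several linear uplinks. The users must agree on which one to use, and this stops a single state from using two of them without waste.

### A. Switched Uplinks

Let $\mathcal E$ be a finite set of *modes*. The input of user $j$ consists of a header $M_j\in\mathcal E$ and a binary payload. If all headers equal $e$, then $Y_0$ is a prescribed $\mathrm{GF}(2)$-linear function $f_e$ of the payloads. Otherwise $Y_0$ is a blank symbol. Let $\rho_e(A)$ be the rank of $f_e$ as a function of the payloads of the users in $A^c$.

**Lemma 3.**

(a) If $(w_e)$ is a probability vector and $R(A^c)\le\sum_ew_e\rho_e(A)$ for all $A$ meeting $D$, then $R\in\mathcal U^D$.

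(b) If $R\in\mathcal U_k^D$, then there are weights $w_e\ge0$, with $z=1-\sum_ew_e\ge0$, and at most $k$ *selected* modes, such that

$$R(A^c)\le1+\sum_ew_e\rho_e(A)\quad\text{for all }A\text{ meeting }D, \tag{8}$$

$$\sum_{e\text{ not selected}}w_e\le z. \tag{9}$$

*Proof.* (a) Let $Q$ have distribution $(w_e)$, set every header equal to $Q$, and use independent uniform payloads.

(b) Let $w_e$ be the probability that all headers equal $e$, and let $J$ indicate whether the headers agree. Since $A$ is non-empty, $X_{(A)}$ reveals the mode whenever they agree. In mode $e$, the output takes at most $2^{\rho_e(A)}$ values given $X_{(A)}$. Hence

$$H(Y_0|X_{(A)},Q)\le H(J)+H(Y_0|X_{(A)},J)\le1+\sum_ew_e\rho_e(A),$$

which gives (8).

For each state $q$, select one most likely header of user 1. If $e$ is not selected, then $\Pr\{M_1=e\,|\,q\}\le1/2$ for every $q$. The headers are independent given $Q$, so

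$$\Pr\{M_1=\dots=M_L=e\,|\,q\}\le\Pr\{M_1\ne e,\ M_2=\dots=M_L=e\,|\,q\}.$$

The events on the right are disjoint for different $e$, and each implies disagreement. Summing over the unselected modes and averaging over $q$ gives (9). ∎

### B. The Common Rate

Let the payload of user $j$ be two $N$-bit strings $P_j,P'_j$. The *arc mode* $e=(u\to v)$ of length $a_e\le N$ outputs $(P_1,\dots,P_L)$, except that the first $a_e$ bits of $P'_u$ are added to the first $a_e$ bits of $P_v$. Say that $e$ *enters* $A$ if $u\notin A$ and $v\in A$. Then

$$\rho_e(A)=N|A^c|+a_e\,\mathbf 1\{e\text{ enters }A\}. \tag{10}$$

Take the $2L-2$ arcs $i\to i+1$ and $i+1\to i$, for $1\le i<L$, all of length $N$. Give them the *loads*

$$\ell(i\to i+1)=i,\qquad \ell(i+1\to i)=L-i.$$

The loads sum to $L(L-1)$. If $[u:v]$ is a maximal interval in a non-empty set $A$, then the arcs entering $A$ at the ends of this interval have total load

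$$(u-1)+(L-v)\ge|A^c|. \tag{11}$$

By Lemma 3(a) with $w_e=\ell(e)/(L(L-1))$, the region $\mathcal U$ contains the common rate $N\big(1+\frac1{L(L-1)}\big)$.

Now let $t$ be a common rate in $\mathcal U_{2L-3}$. Some arc $e$ is not selected. It is the only arc entering some set $A$ of the form $[1:i]$ or $[i+1:L]$, with $1\le i<L$. For this set, (8)–(10) give

$$t|A^c|\le1+N|A^c|(1-z)+Nw_e\le1+N|A^c|.$$

Hence $t\le N+1$, which establishes Theorem 1(b). Letting $N\to\infty$ gives $\Gamma(L,2L-3)\ge1/(L(L-1))$, which is the equality case of Theorem 2. ∎

### C. Fewer Decoders

Let $D=[1:d]$ and $S=V\setminus D$. We use the following $2d-2+d(L-d)=K$ arc modes:

- the arcs $i\to i+1$ and $i+1\to i$, for $1\le i<d$, with loads $i$ and $d-i$;
- the arcs $j\to i$, for $j\in S$ and $i\in D$, with load 1.

Let $A$ meet $D$. By (11), the arcs of the first kind that enter $A$ have total load at least $|D\setminus A|$. Those of the second kind have total load at least $|S\setminus A|$. So the load entering $A$ is at least $|A^c|$.

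Equality holds for the following *test sets*:

$$[1:i]\cup S\ \text{ and }\ [i+1:d]\cup S\quad(1\le i<d),\qquad\{i\}\cup(S\setminus\{j\})\quad(i\in D,\ j\in S).$$

These equalities determine all the loads. Each arc of the first kind is the only arc entering one of the first $2d-2$ test sets. The set $\{i\}\cup(S\setminus\{j\})$ is entered only by $j\to i$ and by arcs of the first kind.

Let $c_e\ge1$ be the number of test sets that $e$ enters, and put

$$c=\sum_ec_e\ell(e)=\sum_{A\text{ test}}|A^c|.$$

Let $N$ be a multiple of every $c_e$, and give arc $e$ the length $a_e=N/c_e$. By Lemma 3(a) with $w_e=c_e\ell(e)/c$, the common rate $N(1+1/c)$ lies in $\mathcal U^D$.

Suppose that it lies in $\mathcal U^D_{K-1}$ for infinitely many $N$. Apply Lemma 3(b), and pass to a subsequence on which the weights converge and the same mode $e_0$ is unselected. Divide (8) by $N$ and take the limit. The limiting weights satisfy $w_{e_0}\le z$ and

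$$\left(\frac1c+z\right)|A^c|\le\sum_{e\text{ enters }A}\frac{w_e}{c_e}\quad\text{for every test set }A. \tag{12}$$

Summing (12) over the test sets gives $1+cz\le1-z$. So $z=0$, and every inequality in (12) is an equality. The numbers $cw_e/c_e$ therefore satisfy the equations that determine the loads. In particular, $cw_{e_0}/c_{e_0}=\ell(e_0)>0$, which contradicts $w_{e_0}\le z=0$.

Theorem 4(b) thus holds for all sufficiently large admissible $N$. ∎

### D. The Sum Rate

The schedules in this subsection and the next follow the pairwise and single-user phases of Ong, Johnson and Kellett [4]. We build uplinks on which those phases cannot be merged.

Let each payload be one $N$-bit string $P_j$. For $1\le i<L$, *pair mode* $i$ outputs $P_i\oplus P_{i+1}$. A proper subset $U$ of $V$ meets at least $|U|$ of the pairs $\{i,i+1\}$. To see this, root the path $1,\dots,L$ at a user outside $U$, and assign to each member of $U$ its edge towards the root. Equal weights in Lemma 3(a) therefore give the common rate $N/(L-1)$.

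If $R\in\mathcal U_{L-2}$, then some pair mode $i$ is not selected. Add (8) for $A=[1:i]$ and for $A=[i+1:L]$. Mode $i$ is counted twice and every other mode once, so (9) gives

$$R(V)\le2+N(1-z)+Nw_i\le N+2.$$

This is the bound in Theorem 3(b). ∎

### E. The Loss with Fewer States

Fix a rational $\theta\in(0,1)$ and positive integers $a,b$ with $b/a=1+\theta/(L-1)$. Each payload $P_j$ has $b$ bits. There are two kinds of modes:

- for $1\le i<L$, pair mode $i$ outputs the first $a$ bits of $P_i\oplus P_{i+1}$;
- for $2\le i\le L$, *single mode* $i$ outputs $P_i$.

Let $r=(1-\theta,1,\dots,1)$, $\beta=L-1+\theta(1-\theta)$ and $t^*=b/\beta$. Give each pair mode the weight $(1-\theta)t^*/a$ and each single mode the weight $\theta t^*/b$. These weights sum to one. For a proper subset $U$ of $V$,

$$\sum_ew_e\rho_e(U^c)\ge(1-\theta)t^*|U|+\theta t^*|U\setminus\{1\}|=t^*r(U).$$

So $t^*r\in\mathcal U$.

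Now let $k=2L-2-g$ and suppose that $t'r\in\mathcal U_k$. Put $t=t'-1/(1-\theta)$. We seek an upper bound on $t$, so we may assume $t>0$. Since $r(U)\ge1-\theta$ for non-empty $U$, inequality (8) becomes

$$t\,r(A^c)\le\sum_ew_e\rho_e(A)\quad\text{for all non-empty }A\subsetneq V. \tag{13}$$

Let $x_i$ be $a$ times the weight of pair mode $i$. Let $y_i$ be $b$ times the weight of single mode $i$, with $y_1=0$. Put

$$x=\sum_ix_i,\qquad y=\sum_iy_i,\qquad s=(L-\theta)t-x-y,\qquad\delta_i=tr_i-y_i-s.$$

For $A=\{i\}$, inequality (13) says that $\delta_i\ge0$. In particular, $s\le(1-\theta)t$. Summing the definitions of the $\delta_i$ gives $x=(L-1)s+\sum_i\delta_i$. Since $x/a+y/b+z=1$, we obtain

$$b=x+y+\frac{\theta x}{L-1}+bz=(L-\theta)t-(1-\theta)s+\frac\theta{L-1}\sum_i\delta_i+bz. \tag{14}$$

By (9) and $a\le b$, the term $bz$ is at least the sum of the $x_i$ and $y_i$ over the unselected modes.

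*Case 1: some pair mode $i$ is not selected.* Adding (13) for $A=[1:i]$ and $A=[i+1:L]$ gives $s\le x_i\le bz$. Hence $(1-\theta)s\le bz$, and (14) gives

$$b\ge(L-\theta)t=\big(\beta+(1-\theta)^2\big)t.$$

*Case 2: all $L-1$ pair modes are selected.* Then at least $g$ single modes are not selected. For each of them, $\delta_i+y_i=t-s\ge\theta t$. Since $\theta/(L-1)\le1$, the last two terms of (14) sum to at least $\theta^2gt/(L-1)$. Using $s\le(1-\theta)t$, we get

$$b\ge\left(\beta+\frac{\theta^2g}{L-1}\right)t.$$

In both cases,

$$t'\le\frac b{\beta+\mu}+\frac1{1-\theta},\qquad\text{where }\ \mu=\min\left\{(1-\theta)^2,\ \frac{\theta^2g}{L-1}\right\}.$$

Compare this with $t^*=b/\beta$ and let $a,b\to\infty$ in their fixed ratio. This gives $\Gamma(L,k)\ge\mu/\beta\ge\mu/L$. Letting $\theta$ tend to $\big(1+\sqrt{g/(L-1)}\big)^{-1}$ yields the lower bound in (3) and completes the proof of Theorem 2. ∎

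## V. Further Remarks

For $L\ge4$, Theorem 2 places the worst-case relative error of the $(L+1)$-state formula between $\frac{L-3}{4L(L-1)}$ and $\frac{L-3}{L(L-1)}$. This has the same order as the largest possible gain from not decoding at the relay. Indeed, summing (1) over the singletons gives $(L-1)R(V)\le L\,H(Y_0|Q)$, so $(1-1/L)\,\mathcal U$ lies in the multiple-access capacity region of the uplink.

Sections III-A and III-B use only that each $h_q$ is non-negative and submodular and vanishes at $V$. In any deterministic network with independent inputs, $H(Y_{(A)}|X_{(A)})$ has these properties. So the multicast region in [8, eq. (7)], taken with non-strict inequalities, needs at most $d(L-d+2)-2$ states for $L$ nodes and $d\ge2$ destinations. Giving every node the output $Y_0$ of Section IV-C shows that this number is exact in the worst case. Similarly, all of Section III applies to a noisy uplink with $h_q(A)=I(X_{(A^c)};Y_0|X_{(A)},Q=q)$. It then concerns the cut-set region with independent inputs, for which we make no achievability claim.

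Two questions remain. We have not determined $\Gamma(L,2L-2-g)$ exactly for $2\le g\le L-2$. Also, the alphabets in our examples grow with $L$, and we do not know how many states are needed when the input alphabets are fixed, for instance binary.
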